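\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assm}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LP}{\mathcal L_P}
\newcommand{\qbar}{\bar{\mathfrak q}}
\newcommand{\ws}{w_\star}
\newcommand{\hw}{\hat w}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}

\title{Aiming at the Midpoint:\\ A Simpler Convergence Proof for SketchySVRG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioning with a lazily updated Hessian estimate speeds up stochastic
gradient methods on ill-conditioned problems. Frangella, Rathore, Zhao, and Udell
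support this approach with global and local linear convergence theorems for their
method SketchySVRG. This paper gives simpler, self-contained proofs of both.
For the global theorem, we measure distance to the midpoint between the snapshot
and the optimum. The cross term then cancels exactly, and the proof needs neither
Young's inequality nor an expected smoothness theorem. At the original
hyperparameters, the contraction factor improves from $9/10$ to $23/38$.
For the local theorem, one tail bound and one triangle inequality replace six
lemmas. The original global proof tacitly requires that the preconditioner not
increase within an inner loop. We state this condition, show by a two-dimensional
example that the theorem is false without it, and show that a smaller learning
rate restores convergence for every update schedule.
\end{abstract}

\section{Introduction}
Large learning problems are often ill-conditioned, and on such problems even
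variance-reduced methods like SVRG \citep{jz} make slow progress.
The PROMISE framework of \citet{promise} responds by preconditioning with a
randomized Hessian estimate that is rebuilt only occasionally.
Its main theorem says that SketchySVRG, the preconditioned form of SVRG, converges
linearly at a rate set by a quadratic regularity ratio in place of the condition
number. A second theorem gives an absolute constant rate near the optimum.

How much analysis do these guarantees require? The standard SVRG proof tracks the
distance from the iterate to the optimum. It bounds the cross term by convexity,
and bounds the stochastic gradient separately by splitting it at the optimum.
In this paper we observe that both estimates can be dropped. The mean of the
stochastic gradient is controlled by a Bregman divergence to the optimum, and its
variance by a Bregman divergence to the snapshot. The linear parts of these two
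divergences add up to exactly the cross term, provided that distance is measured
to the \emph{midpoint} of the two points.

\subsection{SketchySVRG}
The problem is the finite-sum minimization
\begin{equation}\tag{FSM}
\underset{w\in\R^p}{\text{minimize}}\quad F(w):=\frac1n\sum_{i=1}^nF_i(w),
\qquad F_i(w):=f_i(w)+\frac\nu2\|w\|^2,
\end{equation}
with $n\ge2$ and $\nu>0$. An outer iteration of SketchySVRG starts from a snapshot
$\hw$, sets $w_0=\hw$, and computes, for $k=0,\dots,m-1$,
\begin{equation}\label{eq:alg}
g_k=\nabla F(\hw)+\frac1b\sum_{i\in\B_k}\bigl(\nabla F_i(w_k)-\nabla F_i(\hw)\bigr),
\qquad w_{k+1}=w_k-\eta P_k^{-1}g_k .
\end{equation}
The preconditioner $P_k$ is rebuilt at the current iterate at the times in a set
$\U\ni0$, and is otherwise carried over. The batch $\B_k$ is a uniformly random
$b$-element subset of $\{1,\dots,n\}$, independent of $P_k$ and of the past.
The next snapshot $\hw^+$ is either $w_m$ (Option I) or a uniformly random one of
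$w_0,\dots,w_{m-1}$ (Option II). Following \citet{promise}, we charge $n+mb$
gradient queries per outer iteration.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the global theorem from one second-moment bound and one identity.
The proof allows a learning rate four times the original one. At the original
hyperparameters, it needs a fifth as many outer iterations.
\item We prove the local theorem in a single fixed norm, for every inner loop
length and every update schedule.
\item We show that the global theorem fails under unrestricted updates inside an
inner loop, and give hyperparameters for which such updates are safe.
\end{enumerate}

\subsection{Roadmap}
Section~\ref{sec:related} compares our arguments with earlier ones.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:proof} proves the
global theorem. Appendix~\ref{app:local} proves the local theorem.
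Appendix~\ref{app:updates} treats updates inside an inner loop; neither theorem
depends on it.

\subsection{Notation}
We write $\ws$ for the minimizer of $F$ and $\Delta(w):=F(w)-F(\ws)$.
The snapshot after $s$ outer iterations is $\hw^{(s)}$, and
$\Delta_0:=\Delta(\hw^{(0)})$. Target accuracies satisfy $0<\epsilon<\Delta_0$.
The Loewner order is $\preceq$, and $\|x\|_A^2:=x^TAx$.
The Bregman divergence of a differentiable function $\phi$ is
\[
D_\phi(x,y):=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .
\]

\section{Related work}\label{sec:related}
We concentrate on proof techniques. Remarks on the statements and proofs of
\citet{promise} refer to their arXiv manuscript.

\paragraph{Global analyses of SVRG.}
The standard argument is due to \citet{jz}, and it is still the one given in recent
expositions \citep{weissmann,lodhi}. \citet{promise} run it in the preconditioned
norm. They handle minibatches by changing variables and invoking the expected
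smoothness theorem of \citet{gower}. Function-value analyses
\citep{moritz,karimi} avoid distances altogether, but need a smaller learning
rate. We use that approach only in Proposition~\ref{prop:any}.

\paragraph{Accelerated methods.}
Bounding the variance by $D_F(\hw,w_k)$ is an idea of \citet{katyusha}, and the
minibatch form we use appears in \citet{asvrg}. The closest precedents for our
potential are MiG \citep{mig} and ASVRG \citep{asvrg}. These methods query
gradients at $w=\omega y+(1-\omega)\hw$ for an auxiliary iterate $y$, and track
$\|y-\ws\|$. For $\omega=1/2$ this is twice the distance from $w$ to the midpoint,
and the ASVRG factor $1-\omega+\omega^2/(\eta\mu m)$ coincides with ours.
We therefore claim neither the potential nor the form of the factor as new.
The proximal analyses of these methods pass through a descent inequality, Young's
inequality, and a three-point inequality.

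\paragraph{Local analyses.}
The local proof of \citet{promise} follows \citet{svrn}. It compares each step
with an exact Newton step and converts between Hessian norms at different points.
Like \citet{garg}, we bound the gradient noise directly in terms of $w_k-\hw$.
Our tail bound is a standard vector Bernstein inequality. We include a proof, by
the hyperbolic cosine method of \citet{ps}, because batches are drawn without
replacement. See \citet{nn} for the same calculation with independent summands,
and \citet{hoeffding} for the classical reduction to that case.

\paragraph{Relation to this paper.}
Our observation is that $\|\nabla F(w_k)\|^2$ should also be bounded by a Bregman
divergence based at $w_k$. For plain SVRG, the midpoint potential then requires no
further estimate. Table~\ref{tab:comp} lists the steps that disappear.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
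\begin{tabular}{p{3.1cm}p{5.9cm}p{4.8cm}}
 & \citet{promise} & This paper\\ \hline
Second moment & Split at $\ws$ by Young's inequality & Mean plus variance (an identity)\\ \hline
Cross term & Bounded by convexity & Cancels (an identity)\\ \hline
Minibatches & Expected smoothness theorem & Variance of a sample mean\\ \hline
Contraction factor & $\frac{1}{\eta\mu m(1-2\eta\LP)}+\frac{2\eta\LP}{1-2\eta\LP}$
 & $\frac12+\frac1{4\eta\mu m}$\\ \hline
Local theorem & Six lemmas, varying norms & One lemma, one norm\\
\end{tabular}
\caption{Ingredients of the two analyses. The first, second, and fourth entries of
the middle column also describe the proofs of \citet{jz} and \citet{lodhi} for
$b=1$ and $P=I$. The constants $\mu$ and $\LP$ are defined in
Section~\ref{sec:prelim}.}
\label{tab:comp}
\end{table}

\section{Theory}\label{sec:theory}
We first recall the assumptions and constants of \citet{promise}. We then state
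the convergence results and prove the global one.

\subsection{Assumptions}
\begin{assm}[Smoothness and convexity]\label{a:smooth}
Every $f_i$ is convex and twice differentiable, with Lipschitz gradient.
\end{assm}

\begin{assm}[$\zeta$-spectral approximation]\label{a:prec}
There is $\zeta\in(0,1)$ such that each preconditioner $P$, built at an iterate
$z$, satisfies $(1-\zeta)P\preceq\nabla^2F(z)\preceq(1+\zeta)P$.
\end{assm}

\subsection{Technical preliminaries}\label{sec:prelim}
\begin{definition}[Quadratic regularity and Hessian dissimilarity]
The quadratic regularity constants are positive numbers
$\gamma_\ell,\gamma_u,\gamma_u^{\max}$ such that, for all $x,y,z\in\R^p$ and all $i$,
\[
\frac{\gamma_\ell}2\|x-y\|^2_{\nabla^2F(z)}\le D_F(x,y)\le
\frac{\gamma_u}2\|x-y\|^2_{\nabla^2F(z)},\qquad
D_{F_i}(x,y)\le\frac{\gamma_u^{\max}}2\|x-y\|^2_{\nabla^2F_i(z)} .
\]
The Hessian dissimilarity $\tau(\mathcal C)$ of a set $\mathcal C$ is the least
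number with $\nabla^2F_i(z)\preceq\tau(\mathcal C)\nabla^2F(z)$ for all
$z\in\mathcal C$ and all $i$.
\end{definition}
These constants exist because each $F_i$ is smooth and strongly convex. Put
\[
\mu:=(1-\zeta)\gamma_\ell,\qquad L:=(1+\zeta)\gamma_u,\qquad
L':=(1+\zeta)\tau(\R^p)\gamma_u^{\max},\qquad
\beta:=\frac{n-b}{b(n-1)}\in[0,1].
\]
In this notation, the preconditioned expected smoothness constant and the weighted
quadratic regularity ratio of \citet{promise} are
\[
\LP:=(1-\beta)L+\beta L',\qquad \qbar:=\LP/\gamma_\ell .
\]
Take $z$ to be the point where a preconditioner $P$ was built. The definitions and
Assumption~\ref{a:prec} give, for all $x,y$,
\begin{equation}\label{eq:reg}
0\le D_{F_i}(x,y)\le\frac{L'}2\|x-y\|_P^2,\qquad
\frac\mu2\|x-y\|_P^2\le D_F(x,y)\le\frac{\min\{L,L'\}}2\|x-y\|_P^2 ,
\end{equation}
where the bound on $D_F$ with $L'$ is the average of the bounds on the $D_{F_i}$.
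All we need about $\LP$ is that $\min\{L,L'\}\le\LP$ and $\beta L'\le\LP$.

\subsection{SketchySVRG: Global convergence}
\begin{theorem}[Global convergence]\label{thm:global}
Let Assumptions~\ref{a:smooth} and~\ref{a:prec} hold. Run SketchySVRG with
Option II, any batchsize $b$, any $m\ge1$, and $0<\eta\le1/(2\LP)$. Suppose that
within each inner loop
\begin{equation}\label{eq:mono}
P_0\succeq P_1\succeq\dots\succeq P_{m-1},
\end{equation}
as is the case when the preconditioner is rebuilt only at snapshots. Then
\[
\E\,\Delta(\hw^{(s)})\le\Bigl(\frac12+\frac1{4\eta\mu m}\Bigr)^s\Delta_0 .
\]
In particular, for $\eta=1/(8\LP)$ and $m=\lceil19\qbar/(1-\zeta)\rceil$ the factor
is at most $23/38$, and $\E\,\Delta(\hw^{(s)})\le\epsilon$ for every
$s\ge2\log(\Delta_0/\epsilon)$. This accuracy is reached within
\[
\Bigl(n+b\Bigl\lceil\frac{19\,\qbar}{1-\zeta}\Bigr\rceil\Bigr)
\Bigl\lceil2\log\frac{\Delta_0}\epsilon\Bigr\rceil
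\]
gradient queries.
\end{theorem}

The proof is in Section~\ref{sec:proof}. The second part is the main theorem of
\citet{promise}, with $2$ in place of their constant $10$. Their analysis also uses
Option II, and $\Delta_0$ appears in their proof although it is suppressed in their
statement.

Their statement does not mention \eqref{eq:mono}. However, their proof cancels
$\|w_{k+1}-\ws\|^2_{P_k}$ against $\|w_{k+1}-\ws\|^2_{P_{k+1}}$ when summing over an
inner loop, and \eqref{eq:mono} is what justifies this step. The condition holds in
their experiments, where the preconditioner is built either once or once per
snapshot. No proof can simply omit it.

\begin{proposition}[Unrestricted updates can diverge]\label{prop:counter}
There is a ridge regression problem with $n=4$ and $p=2$, and a choice of
preconditioners obeying Assumption~\ref{a:prec}, for which SketchySVRG with
Option II, $b=1$, $\eta=1/(8\LP)$, and $m=19\qbar/(1-\zeta)$ satisfies
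$\E\,\Delta(\hw^{(s)})\ge2^s\Delta_0$ for all $s$.
\end{proposition}

The preconditioners in this example are adversarial, so it says nothing against
the randomized ones used in practice. Moreover, the conclusion survives for every
schedule after rescaling the hyperparameters by
$\kappa:=L/\mu=\frac{1+\zeta}{1-\zeta}\frac{\gamma_u}{\gamma_\ell}$.
For ridge regression, this factor depends only on $\zeta$.

\begin{proposition}[Arbitrary update schedules]\label{prop:any}
Let Assumptions~\ref{a:smooth} and~\ref{a:prec} hold. With Option II, any $\U$,
$\eta=1/(8\kappa\LP)$, and $m\ge19\kappa\qbar/(1-\zeta)$, we have
$\E\,\Delta(\hw^{(s)})\le2^{-s}\Delta_0$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:updates}.

\subsection{SketchySVRG: Fast local convergence}
Suppose $\nabla^2F$ is $M$-Lipschitz, as it is when every $\nabla^2F_i$ is. Define
\[
\N:=\Bigl\{w:\|w-\ws\|_{\nabla^2F(\ws)}\le\frac{\varepsilon_0\nu^{3/2}}{2M}\Bigr\}.
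\]

\begin{theorem}[Local convergence]\label{thm:local}
Let Assumptions~\ref{a:smooth} and~\ref{a:prec} hold with
$\zeta=\varepsilon_0\in(0,1/6]$. Let $\hw^{(0)}\in\N$, $\delta\in(0,1)$, and
$m,s\ge1$. Run SketchySVRG with Option I, $\eta=1$, any $\U$, and
\[
b\ge\min\bigl\{n,\;1352\,\tau(\N)\log(2ms/\delta)\bigr\}.
\]
Then $\Delta(\hw^{(s)})\le2^{-s}\Delta_0$ with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:local}. Taking $\U=\{0\}$, $m=6$, and
$s=\lceil2\log(\Delta_0/\epsilon)\rceil$ recovers the local theorem of
\citet{promise}: accuracy $\epsilon$ costs $s(n+6b)$ queries, with
$b=\widetilde{\mathcal O}(\tau(\N)\log(1/\delta))$.

\subsection{Convergence proof of SketchySVRG}\label{sec:proof}
\subsubsection{Notation}
Fix an outer iteration with snapshot $\hw$, and let
\[
c:=\tfrac12(\hw+\ws).
\]
Adding the definitions of two Bregman divergences gives the identity behind the
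proof:
\begin{equation}\label{eq:mid}
D_F(\ws,w)+D_F(\hw,w)=\Delta(\hw)-2\Delta(w)+2\langle\nabla F(w),w-c\rangle .
\end{equation}
We write $\E_k$ for the expectation over $\B_k$, given $P_k$ and the past. Thus
$\E_kg_k=\nabla F(w_k)$.

\subsubsection{Preliminary lemmas}
The first lemma collects two textbook facts, with proofs for completeness.

\begin{lemma}\label{lem:basic}
\textup{(a)} If $0\le D_\phi(x,y)\le\frac K2\|x-y\|_P^2$ for all $x,y$, then
$\|\nabla\phi(x)-\nabla\phi(y)\|^2_{P^{-1}}\le2KD_\phi(x,y)$.

\textup{(b)} Let $u_1,\dots,u_n$ have mean $\bar u$, and let $\bar u_\B$ be their
mean over a random batch. In any Euclidean norm,
$\E\|\bar u_\B-\bar u\|^2\le\frac\beta n\sum_i\|u_i\|^2$.
\end{lemma}

\begin{proof}
(a) Put $u=\nabla\phi(x)-\nabla\phi(y)$ and $z=x-P^{-1}u/K$. Then
\[
0\le D_\phi(z,y)=D_\phi(x,y)+\langle u,z-x\rangle+D_\phi(z,x)
\le D_\phi(x,y)-\frac1{2K}\|u\|^2_{P^{-1}} .
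\]
(b) Let $\sigma^2=\frac1n\sum_i\|u_i-\bar u\|^2\le\frac1n\sum_i\|u_i\|^2$.
The vectors $u_i-\bar u$ sum to zero, so two distinct draws have expected inner
product $-\sigma^2/(n-1)$. Hence
$\E\|\bar u_\B-\bar u\|^2=\frac{\sigma^2}b\bigl(1-\frac{b-1}{n-1}\bigr)=\beta\sigma^2$.
\end{proof}

\begin{lemma}[Second moment]\label{lem:moment}
$\E_k\|g_k\|^2_{P_k^{-1}}\le2\LP\bigl[D_F(\ws,w_k)+D_F(\hw,w_k)\bigr]$.
\end{lemma}

\begin{proof}
Write the second moment as squared mean plus variance. Apply
Lemma~\ref{lem:basic}(b), and then Lemma~\ref{lem:basic}(a) with \eqref{eq:reg} and
$\nabla F(\ws)=0$:
\begin{align*}
\E_k\|g_k\|^2_{P_k^{-1}}
&\le\|\nabla F(w_k)\|^2_{P_k^{-1}}
 +\frac\beta n\sum_{i=1}^n\|\nabla F_i(w_k)-\nabla F_i(\hw)\|^2_{P_k^{-1}}\\
&\le2\min\{L,L'\}\,D_F(\ws,w_k)+2\beta L'\,D_F(\hw,w_k).\qedhere
\end{align*}
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:global}}
\begin{proof}
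Expand the square. Since $2\eta\LP\le1$, Lemma~\ref{lem:moment} bounds the
quadratic term by $\eta$ times \eqref{eq:mid}, and the inner products cancel:
\begin{align*}
\E_k\|w_{k+1}-c\|^2_{P_k}
&=\|w_k-c\|^2_{P_k}-2\eta\langle\nabla F(w_k),w_k-c\rangle
 +\eta^2\,\E_k\|g_k\|^2_{P_k^{-1}}\\
&\le\|w_k-c\|^2_{P_k}+\eta\bigl[\Delta(\hw)-2\Delta(w_k)\bigr].
\end{align*}
Take expectations given the history up to the choice of $P_0$, and sum over $k<m$.
By \eqref{eq:mono}, the distances telescope. Since $w_0-c=\frac12(\hw-\ws)$, the
lower bound in \eqref{eq:reg} yields
\[
\E\,\Delta(\hw^+)=\frac1m\sum_{k=0}^{m-1}\E\,\Delta(w_k)
\le\frac{\Delta(\hw)}2+\frac{\|\hw-\ws\|^2_{P_0}}{8\eta m}
\le\Bigl(\frac12+\frac1{4\eta\mu m}\Bigr)\Delta(\hw).
\]
Iterating proves the first claim. The stated hyperparameters have
$\eta\mu m\ge19/8$, so the factor is at most
$\frac12+\frac2{19}=\frac{23}{38}<e^{-1/2}$.
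\end{proof}

\section{Conclusion}
The global convergence of SketchySVRG rests on one fact. As long as the iterate's
suboptimality exceeds half that of the snapshot, a step decreases its expected
squared distance to the midpoint, and this cannot go on for long. Near the optimum,
a single step already contracts the error by a constant factor. The preconditioner
may be replaced freely at snapshots, and at any time in the local phase.
Elsewhere, unrestricted replacement calls for different hyperparameters.

\appendix
\section{Proofs of the remaining results}

\subsection{SketchySVRG: Fast local convergence}\label{app:local}
\subsubsection{Preliminary lemma}
\begin{lemma}[Vector Bernstein inequality]\label{lem:tail}
Let $\tau,R>0$. If $\|u_i\|\le\tau R$ for all $i$ and
$\frac1n\sum_i\|u_i\|^2\le\tau R^2$, then for $0<t\le2$,
\[
\mathbb P\bigl(\|\bar u_\B-\bar u\|>tR\bigr)\le2\exp\bigl(-bt^2/(8\tau)\bigr).
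\]
\end{lemma}

\begin{proof}
Let $\psi(x)=\cosh\|x\|$. Its gradient is a positive multiple of $x$. Its Hessian
has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $\psi(x)$.
For $\|y\|\le1$ and $h\ge0$ we have $\psi(x+hy)\le e^h\psi(x)$. As
$\int_0^1(1-h)e^h\,dh\le1$, Taylor's formula gives
\[
\psi(x+y)\le\psi(x)(1+\|y\|^2)+\langle\nabla\psi(x),y\rangle .
\]
Put $y_i=t(u_i-\bar u)/(4\tau R)$. These vectors sum to zero, have norm at most
$1$, and have mean squared norm at most $v:=t^2/(16\tau)$. Draw them one at a time
without replacement, and let $Y_j$ be the sum of the first $j$. Given the first
$j\le n/2$ draws, the next has mean $-Y_j/(n-j)$ and mean squared norm at most
$2v$. The linear term above therefore has nonpositive mean, and
$\E\psi(Y_{j+1})\le(1+2v)\E\psi(Y_j)$. Since $Y_b$ has the same law as $-Y_{n-b}$,
we get $\E\psi(Y_b)\le e^{2bv}$ for every $b$. By Markov's inequality, the event
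$\|Y_b\|>bt^2/(4\tau)=4bv$ has probability at most $2e^{-2bv}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:local}}
\begin{proof}
Let $H=\nabla^2F(\ws)\succeq\nu I$ and $\tau=\tau(\N)$. On $\N$ we have
$\|\nabla^2F(w)-H\|\le M\|w-\ws\|\le\nu/12$, so
$\frac{11}{12}H\preceq\nabla^2F(w)\preceq\frac{13}{12}H$.
The iteration, Assumption~\ref{a:prec}, and $\tau$ are invariant under affine
changes of coordinates, so we may now take $\ws=0$ and $H=I$. Then $\N$ is a ball
about $0$. For $w\in\N$, and for any $P$ built at a point of $\N$,
\begin{equation}\label{eq:loc}
\|\nabla F(w)-w\|\le\tfrac1{12}\|w\|,\qquad
\tfrac{11}{24}\|w\|^2\le\Delta(w)\le\tfrac{13}{24}\|w\|^2,\qquad
\|P^{-1}-I\|\le\tfrac3{11}.
\end{equation}
The last bound holds because the eigenvalues of $P^{-1}$ lie between
$\frac56\cdot\frac{12}{13}$ and $\frac76\cdot\frac{12}{11}$.

Consider a step at which all iterates so far lie in $\N$ and
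$\|w_k\|\le r:=\|\hw\|$. We may assume $r>0$, since otherwise the iterates stay at
$0$. With $d=w_k-\hw$,
\[
u_i:=\nabla F_i(w_k)-\nabla F_i(\hw)=A_id,\qquad
A_i:=\int_0^1\nabla^2F_i(\hw+hd)\,dh .
\]
Here $\|d\|\le2r$, $0\preceq A_i\preceq\frac{13}{12}\tau I$, and
$\frac1n\sum_iA_i\preceq\frac{13}{12}I$. In particular
$A_i^2\preceq\frac{13}{12}\tau A_i$, so Lemma~\ref{lem:tail} applies with
$R=\frac{13}6r$. Take $t=\frac1{13}$. Except with conditional probability
$\delta/(ms)$,
\[
\|g_k-\nabla F(w_k)\|=\|\bar u_\B-\bar u\|\le r/6 ;
\]
if $b=n$, the left side is zero. On this event, \eqref{eq:loc} gives
\[
\|w_{k+1}\|=\|(I-P_k^{-1})w_k-P_k^{-1}(g_k-w_k)\|
\le\frac3{11}r+\frac{14}{11}\Bigl(\frac r6+\frac r{12}\Bigr)=\frac{13}{22}r .
\]
Hence the next step satisfies the same hypotheses. By a union bound over the first
step that fails, the last display holds at all $ms$ steps with probability at least
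$1-\delta$. Each outer iteration then multiplies $\Delta$ by at most
$\frac{13}{11}\bigl(\frac{13}{22}\bigr)^2<\frac12$.
\end{proof}

\subsection{Updates inside an inner loop}\label{app:updates}
\subsubsection{Proof of Proposition~\ref{prop:counter}}
\begin{proof}
For $i=1,\dots,4$, let $a_i=(\cos\frac{i\pi}4,\sin\frac{i\pi}4)^T$ and
$f_i(w)=\frac12(a_i^Tw)^2$, and let $\nu=\frac12$. Then $F(w)=\frac12\|w\|^2$, the
quadratic regularity constants equal $1$, and $\tau(\R^2)=\frac32$. Choose $\zeta$
with $\frac{1+\zeta}{1-\zeta}=10^4$. The prescribed hyperparameters are
$\eta=\frac1{12(1+\zeta)}$ and $m=285000$.

At every step, let $P_k^{-1}$ have eigenvalue $1-\zeta$ along $w_k$ and $1+\zeta$
in the orthogonal direction (use any direction if $w_k=0$).
Assumption~\ref{a:prec} holds. The corresponding eigenvalues of
$Q_k:=\eta P_k^{-1}$ are $\alpha:=1/120000$ and $1/12$. If index $i$ is drawn, then
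\eqref{eq:alg} reads
\[
w_{k+1}=(1-\alpha)w_k-Q_kS_i(w_k-\hw),\qquad S_i:=a_ia_i^T-\tfrac12I .
\]
The matrix $2S_i$ is the reflection across the line through $a_i$. So for any $d$,
the four vectors $S_id$ have length $\|d\|/2$ and lie at successive right angles.
Thus $Q_kS_id$ has mean zero and mean squared norm $\theta\|d\|^2$, where
$\theta=\frac18(\alpha^2+\frac1{144})\ge\frac1{1152}$.

Condition on $\hw$ and put $V_k=\E\|w_k-\E w_k\|^2$. Then
\[
V_{k+1}=(1-\alpha)^2V_k+\theta\,\E\|w_k-\hw\|^2
\ge(1-2\alpha+\theta)V_k\ge\bigl(1+\tfrac1{1200}\bigr)V_k ,
\]
so $V_k$ at least doubles every $1200$ steps. Also $w_1=(1-\alpha)\hw$, which gives
$V_2=\theta\alpha^2\|\hw\|^2\ge2^{-45}\|\hw\|^2$. Since $m-3\ge237\cdot1200$ and
$m\le2^{19}$,
\[
\E\|\hw^+\|^2\ge V_{m-1}/m\ge2^{237-45-19}\|\hw\|^2\ge2\|\hw\|^2 .
\]
This holds for every snapshot, and the claim follows by iterating.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:any}}
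\begin{proof}
Let $G=\|\nabla F(w_k)\|^2_{P_k^{-1}}$. For any $x$, Young's inequality and
\eqref{eq:reg} give
\[
|\langle\nabla F(w_k),x-\ws\rangle|\le\frac G{2\mu}+\frac\mu2\|x-\ws\|^2_{P_k}
\le\frac G{2\mu}+\Delta(x).
\]
Using this with $x=w_k$ and $x=\hw$ bounds \eqref{eq:mid}, at $w=w_k$, by
$2\Delta(\hw)+\frac{3G}{2\mu}$. The first inequality also gives
$\Delta(w_k)=\langle\nabla F(w_k),w_k-\ws\rangle-D_F(\ws,w_k)\le\frac G{2\mu}$.
Now apply the upper bound in \eqref{eq:reg}, Lemma~\ref{lem:moment} (which does not
use \eqref{eq:mono}), and $\eta L\LP=\mu/8$:
\begin{align*}
\E_k\Delta(w_{k+1})
&\le\Delta(w_k)-\eta G+\frac{\eta\mu}8\Bigl(2\Delta(\hw)+\frac{3G}{2\mu}\Bigr)\\
&\le\Delta(w_k)-\frac{13}8\eta\mu\,\Delta(w_k)+\frac{\eta\mu}4\Delta(\hw).
\end{align*}
This inequality involves no norm, so it telescopes for any schedule. Since
$\eta\mu m\ge19/8$, we obtain
$\E\,\Delta(\hw^+)\le\frac8{13}\bigl(\frac8{19}+\frac14\bigr)\Delta(\hw)
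\le\frac12\Delta(\hw)$.
\end{proof}

\end{document}
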